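# STRONG CONVERGENCE OF THE PROXIMAL THAKUR ALGORITHM FROM ALL STARTING POINTS IS DECIDED BY TWO RATIOS OF ITS CONSTANT PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal point algorithm combined with Thakur's iteration, for a convex function and three nonexpansive mappings with a common solution in a complete CAT(0) space. For constant parameters $\alpha,\beta,\gamma\in(0,1)$ and step size $\lambda>0$, we prove that strong convergence from every starting point depends only on the pair $(\gamma,\alpha)/(1+\alpha\beta)$. In a separable space, the pairs which give strong convergence form a $G_\delta$ subset of the open unit square. Conversely, every such subset occurs for three firmly nonexpansive mappings of $\ell^2$. If the three mappings coincide, or are metric projections, the choice of these parameters has no effect on strong convergence from every starting point.

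## 1. Introduction

The proximal point algorithm is a basic method for minimizing a convex function. Rockafellar [14] proved its weak convergence in Hilbert spaces, and Bačák [3] extended this to complete CAT(0) spaces. Weak convergence is in general all that such methods offer. Counterexamples to strong convergence were given by Genel and Lindenstrauss [10] for averaged nonexpansive mappings, by Güler [11] for the proximal point algorithm, and by Hundal [12] for alternating projections. For later examples see [6, 7, 8].

Uddin, Garodia and Khan [16] combined the proximal step with the iteration of Thakur et al. [15]. For a convex function $f$ and nonexpansive mappings $T_1,T_2,T_3$, their algorithm is

$$
\begin{aligned}
w_n&=\operatorname*{argmin}_{y}\Big[f(y)+\tfrac1{2\lambda_n}d^2(y,x_n)\Big],\\
z_n&=(1-\gamma_n)w_n\oplus\gamma_nT_1w_n,\\
y_n&=(1-\beta_n)z_n\oplus\beta_nT_2z_n,\\
x_{n+1}&=(1-\alpha_n)T_2z_n\oplus\alpha_nT_3y_n .
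\end{aligned}\tag{1.1}
$$

Assuming that some minimizer of $f$ is a common fixed point, they proved $\Delta$-convergence. They obtained strong convergence under semi-compactness or an error bound. Neither condition involves $\alpha_n,\beta_n,\gamma_n$. This suggests a question. *Is strong convergence a property of $f,T_1,T_2,T_3$ alone, or can it be gained and lost by tuning the parameters? If it can, which sets of parameters can give it?*

The closest earlier results compare a discrete method with a differential inclusion in a linear space. Passty [13] transferred convergence between a contraction semigroup and its backward discretization. This approach was developed in [1, 9], where the applications to general operators use square summable step sizes. Güler [11] treated bounded step sizes for a single convex function, and the Hilbert space case $T_1=T_2=T_3=I$ of our first theorem is essentially his. These results do not cover (1.1), in which several mappings are applied with steps that do not tend to zero.

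In this paper, we answer the question completely for constant parameters and convergence from every starting point. The four parameters matter only through

$$
\rho=\Big(\frac{\gamma}{1+\alpha\beta},\ \frac{\alpha}{1+\alpha\beta}\Big)\in(0,1)^2 .\tag{1.2}
$$

In separable spaces, the only further restriction is that the good values of $\rho$ form a $G_\delta$ set. For instance, there are three mappings of $\ell^2$ for which (1.1), with $f=0$ and $\alpha=\beta=\frac12$, converges strongly from every starting point exactly when $\gamma$ is irrational. We also show that, within the admissible range, perturbations of the parameters of order $n^{-\sigma}$ never change the outcome when $\sigma>\frac12$, and can change it when $\sigma<\frac12$.

## 2. Preliminaries

Throughout, $(X,d)$ is a complete CAT(0) space, $f:X\to(-\infty,\infty]$ is proper, convex and lower semi-continuous, and $T_1,T_2,T_3:X\to X$ are nonexpansive. We always assume that

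$$
\omega:=F(T_1)\cap F(T_2)\cap F(T_3)\cap\operatorname{argmin}f\neq\emptyset ,
$$

where $F(T)$ is the set of fixed points of $T$. The set $\omega$ is closed and convex. A problem posed on a closed convex subset is included by taking that subset as $X$. We write $P_Q$ for the metric projection onto a nonempty closed convex set $Q$, and $J^f_\lambda$ for the resolvent, so that $w_n=J^f_{\lambda_n}x_n$.

**Lemma 2.1.** ([4]) *For $x,y,v,v'\in X$ and $t\in[0,1]$,*

$$
d^2((1-t)x\oplus ty,v)\le(1-t)d^2(x,v)+t\,d^2(y,v)-t(1-t)d^2(x,y),\tag{2.1}
$$

$$
|d^2(x,v)-d^2(y,v)-d^2(x,v')+d^2(y,v')|\le2\,d(x,y)\,d(v,v').\tag{2.2}
$$

Inequality (2.2) is Reshetnyak's quadruple inequality.

**Lemma 2.2.** ([2, 4]) *Let $g$ be proper, convex and lower semi-continuous, and let $J=J^g_\lambda$. Then $J$ is nonexpansive, $F(J)=\operatorname{argmin}g$, and for all $x,v\in X$,*

$$
d^2(Jx,v)-d^2(x,v)+d^2(x,Jx)\le2\lambda\,(g(v)-g(Jx)).\tag{2.3}
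$$

**Lemma 2.3.** (See the proof of [16, Theorem 3.2].) *If $d(x_{n+1},p)\le d(x_n,p)$ for all $n$ and all $p\in\omega$, then $\{x_n\}$ converges to a point of $\omega$ if and only if $\inf_n d(x_n,\omega)=0$.*

**Lemma 2.4.** (Kirszbraun's theorem, see [5]) *A nonexpansive mapping from a subset of a Hilbert space $H$ into $H$ has a nonexpansive extension to $H$.*

A mapping $T$ of a Hilbert space is *firmly nonexpansive* if $2T-I$ is nonexpansive. Metric projections are firmly nonexpansive, and so is the average of two firmly nonexpansive mappings.

**Definition 2.1.** A mapping $T:X\to X$ is *proximal* if $T=J^g_1$ for some proper, convex and lower semi-continuous $g$. We denote by $\mathcal N$ the set of distinct mappings among $T_1,T_2,T_3$ which are not proximal.

The identity and all metric projections are proximal. For each proximal $T_i$ we fix $g_i$ with $T_i=J_1^{g_i}$, and we put $g_0=f$. These functions attain their minima on $\omega$, and we normalize the minima to be $0$.

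**Definition 2.2.** The parameters in (1.1) are *admissible* if, for some $c\in(0,1)$ and all $n$,

$$
c\le\alpha_n,\beta_n,\gamma_n\le1-c,\qquad c\le\lambda_n\le1/c .
$$

When $\mathcal N=\emptyset$, the upper bound $1-c$ may be replaced by $1$. A *version* of (1.1) is a choice of admissible parameters and of an order of the three mappings. A version is *strongly convergent* if, for every $x_1\in X$, the sequence $\{x_n\}$ converges in the metric to a point of $\omega$.

**Definition 2.3.** The *weight vector* of the $n$-th step is

$$
a_n=(a_{1,n},a_{2,n},a_{3,n})=(\gamma_n,\ 1-\alpha_n+\alpha_n\beta_n,\ \alpha_n).
$$

If $\mathcal N\ne\emptyset$, the *duration* $\tau_n$ and the *profile* $\pi_n\in\mathbb R^{\mathcal N}$ of the step are

$$
\tau_n=\sum_{i:\,T_i\in\mathcal N}a_{i,n},\qquad \pi_n(T)=\frac1{\tau_n}\sum_{i:\,T_i=T}a_{i,n}.
$$

If $\mathcal N=\emptyset$, we put $\tau_n=1$ and $\pi_n=0$.

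For admissible parameters we have $c\le a_{i,n}\le1$ and $c\le\tau_n\le3$.

## 3. Main Results

We use the following notation for the $n$-th step, and suppress $n$ when it is fixed. Put $T_0=J^f_{\lambda_n}$, $a_{0,n}=1$ and

$$
(v_0,v_1,v_2,v_3)=(x_n,w_n,z_n,y_n),
$$

$$
\ell_i=d(v_i,T_iv_i),\qquad e_n=\sum_{i=0}^3\ell_i,\qquad h_i(v)=d^2(T_iv_i,v)-d^2(v_i,v).
$$

The union of the four segments $[v_i,T_iv_i]$ is connected, their lengths add up to $e_n$, and $x_{n+1}$ lies between two points of this union. Hence

$$
\text{any two of the points } v_i,\ T_iv_i\ (0\le i\le3),\ x_{n+1}\text{ are at distance at most }e_n.\tag{3.1}
$$

By nonexpansiveness and convexity of balls, all these points lie within $d(x_n,p)$ of any $p\in\omega$.

**Lemma 3.1.** *For admissible parameters, the following statements hold.*

*(i) For every $v\in X$,*
$$d^2(x_{n+1},v)-d^2(x_n,v)\le\sum_{i=0}^3a_{i,n}h_i(v).$$

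*(ii) Let $p\in\omega$ and $D_n=d^2(x_n,p)-d^2(x_{n+1},p)$. There is a constant $M$, depending only on $c$, such that $e_n^2\le MD_n$, and $g_i(T_iv_i)\le MD_n$ whenever $T_i$ is proximal $(0\le i\le3)$.*

*Proof.* By the definition of $h_0$ and three applications of (2.1),

$$
\begin{aligned}
d^2(w_n,v)&=d^2(x_n,v)+h_0(v),\\
d^2(z_n,v)&\le d^2(w_n,v)+\gamma_nh_1(v)-\gamma_n(1-\gamma_n)\ell_1^2,\\
d^2(y_n,v)&\le d^2(z_n,v)+\beta_nh_2(v)-\beta_n(1-\beta_n)\ell_2^2,\\
d^2(x_{n+1},v)&\le(1-\alpha_n)[d^2(z_n,v)+h_2(v)]+\alpha_n[d^2(y_n,v)+h_3(v)]-\alpha_n(1-\alpha_n)\ell^2,
\end{aligned}
$$

where $\ell=d(T_2z_n,T_3y_n)$. Substituting the first three lines into the last gives (i). Taking $v=p$ and noting that $h_i(p)\le0$, we also get

$$
D_n\ge\sum_{i=0}^3a_{i,n}|h_i(p)|+\gamma_n(1-\gamma_n)\ell_1^2+\alpha_n\beta_n(1-\beta_n)\ell_2^2+\alpha_n(1-\alpha_n)\ell^2 .
$$

If $T_i$ is proximal, (2.3) yields $|h_i(p)|\ge\ell_i^2+2c\,g_i(T_iv_i)$. This bounds $g_i(T_iv_i)$ and $\ell_0^2$, and it bounds all $\ell_i^2$ when $\mathcal N=\emptyset$. Otherwise $\alpha_n,\beta_n,\gamma_n\le1-c$, so $\ell_1^2,\ell_2^2,\ell^2\le c^{-3}D_n$. Since $\ell_3\le\ell_2+\ell$, (ii) follows. ∎

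Next, we compare two versions. Quantities belonging to the second one carry a prime.

**Lemma 3.2.** *Let $\{x_n\}$ and $\{x'_m\}$ be generated by two versions of (1.1), and put $\Phi(n,m)=d^2(x_n,x'_m)$. Let $p\in\omega$, and suppose that $d(x_n,p)\le R$ and $d(x'_m,p)\le R$. Then*

$$
\frac{\Phi(n+1,m)-\Phi(n,m)}{\tau_n}+\frac{\Phi(n,m+1)-\Phi(n,m)}{\tau'_m}
\le C\big(D_n+D'_m+Re_n|\pi_n-\pi'_m|\big),
$$

*where $C$ depends only on the admissibility constants.*

*Proof.* By Lemma 3.1(i), the left side is at most

$$
\sum_{i=0}^3\frac{a_{i,n}}{\tau_n}h_i(x'_m)+\sum_{j=0}^3\frac{a'_{j,m}}{\tau'_m}h'_j(x_n).\tag{3.2}
$$

By (2.2), $h_i$ is $2e_n$-Lipschitz and $h'_j$ is $2e'_m$-Lipschitz. By Lemma 3.1(ii), $e_ne'_m\le C(D_n+D'_m)$.

First, let $T_i$ be proximal, and let $j$ be the position at which the function $g_i$ is used in the second version. Thus $j=0$ if $i=0$. From (3.1), (2.3), $g_i\ge0$ and Lemma 3.1(ii), we obtain

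$$
h_i(x'_m)\le h_i(T'_jv'_j)+2e_ne'_m\le\frac2c\,g_i(T'_jv'_j)+2e_ne'_m\le C(D_n+D'_m).
$$

The proximal terms of the second sum in (3.2) satisfy the same bound by symmetry.

Now let $T_i=T'_j=T\in\mathcal N$. Then

$$
\begin{aligned}
h_i(x'_m)+h'_j(x_n)&\le h_i(Tv'_j)+h'_j(v_i)+4e_ne'_m\\
&=d^2(Tv_i,Tv'_j)-d^2(v_i,v'_j)+4e_ne'_m\ \le\ 4e_ne'_m .
\end{aligned}
$$

Put $\bar h(T)=\max_{T_i=T}h_i(x'_m)$ and $\bar h'(T)=\max_{T'_j=T}h'_j(x_n)$. The remaining terms of (3.2) add up to at most

$$
\sum_{T\in\mathcal N}\pi'_m(T)\big(\bar h(T)+\bar h'(T)\big)+\sum_{T\in\mathcal N}\big(\pi_n(T)-\pi'_m(T)\big)\bar h(T).
$$

The first sum is at most $4e_ne'_m$. For the second, use

$$
|h_i(x'_m)|\le\ell_i\big(d(T_iv_i,x'_m)+d(v_i,x'_m)\big)\le4Re_n .
$$

This proves the lemma. ∎

We now prove the comparison theorem. The interpolation of squared distances in the proof is borrowed from [2, Chapter 4]. The main point is to start the second sequence close to $\omega$, so that the errors it causes are of second order.

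**Theorem 3.1.** *Consider two versions of (1.1) for the same function and the same three mappings. Suppose that, for some vector $\pi$,*

$$
\sum_n|\pi_n-\pi|^2<\infty\qquad\text{and}\qquad\sum_n|\pi'_n-\pi|^2<\infty .
$$

*Then one version is strongly convergent if and only if the other is.*

*Proof.* Suppose that the second version is strongly convergent. Let $\{x_n\}$ be any sequence generated by the first, and put $\delta=\lim_n d(x_n,\omega)$. By Lemma 2.3, it suffices to show that $\delta=0$.

Fix $N\in\mathbb N$ and $\varepsilon\in(0,1)$. Let $p=P_\omega x_N$ and $R=d(x_N,p)$. Start the second version at

$$
x'_1=(1-\varepsilon)p\oplus\varepsilon x_N .
$$

Then

$$
\Phi(N,1)=(1-\varepsilon)^2R^2,\qquad\sum_{n\ge N}D_n\le R^2-\delta^2,\qquad\sum_{m\ge1}D'_m\le\varepsilon^2R^2.\tag{3.3}
$$

Put $t_N=t'_1=0$, $t_{n+1}=t_n+\tau_n$ and $t'_{m+1}=t'_m+\tau'_m$. For $t\in[t_n,t_{n+1}]\cap[t'_m,t'_{m+1}]$, let $\theta=(t-t_n)/\tau_n$ and $\theta'=(t-t'_m)/\tau'_m$, and define

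$$
\begin{aligned}
U(t)={}&(1-\theta)(1-\theta')\Phi(n,m)+\theta(1-\theta')\Phi(n+1,m)\\
&+(1-\theta)\theta'\,\Phi(n,m+1)+\theta\theta'\,\Phi(n+1,m+1).
\end{aligned}
$$

The function $U$ is continuous and piecewise smooth on $[0,\infty)$. Its derivative equals the left side in Lemma 3.2 plus $(\theta'/\tau_n+\theta/\tau'_m)\chi$, where

$$
\chi=\Phi(n+1,m+1)-\Phi(n+1,m)-\Phi(n,m+1)+\Phi(n,m).
$$

By (2.2) and (3.1), $|\chi|\le2e_ne'_m$. Therefore

$$
\dot U(t)\le C\Big(D_n+D'_m+R\sqrt{D_n}\,\big(|\pi_n-\pi|+|\pi'_m-\pi|\big)\Big).
$$

Each index $n$, and each index $m$, is in use on a time interval of length at most $3$. Integrating, and using (3.3) and the Cauchy–Schwarz inequality, we get

$$
U(t)\le(1-\varepsilon)^2R^2+C_1\Big(R^2-\delta^2+\varepsilon^2R^2+R\sqrt{R^2-\delta^2}\Big)\tag{3.4}
$$

for all $t\ge0$, where $C_1$ is independent of $N$ and $\varepsilon$.

The sequence $\{x'_m\}$ converges to a point of $\omega$, and $d(x_n,\omega)\ge\delta$ for all $n$. Hence $\liminf_{t\to\infty}U(t)\ge\delta^2$, and so the right side of (3.4) is at least $\delta^2$. Letting $N\to\infty$, we have $R\to\delta$, which yields

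$$
\delta^2\le\big((1-\varepsilon)^2+C_1\varepsilon^2\big)\delta^2 .
$$

For small $\varepsilon$ the factor on the right is less than $1$. Thus $\delta=0$. The converse follows by symmetry. ∎

If $\mathcal N$ has at most one element, all profiles are equal. This gives the following result.

**Corollary 3.1.** *Suppose that at most one distinct mapping among $T_1,T_2,T_3$ is not proximal, as happens when $T_1=T_2=T_3$. Then either every version of (1.1) is strongly convergent, or none is.*

Taking $f=0$ and $\alpha_n=\beta_n=\gamma_n=1$, we obtain a statement about cyclic projections.

**Corollary 3.2.** *Let $T_1,T_2,T_3$ be the metric projections onto three closed convex sets with a common point, and let $f=0$. Then $(T_3T_2T_1)^nx$ converges strongly for every $x$ if and only if $(T_1T_2T_3)^nx$ does. This holds if and only if one, and hence every, version of (1.1) is strongly convergent.*

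Here any strong limit belongs to $\omega$, because $e_n\to0$.

For general mappings, let $\rho_n=(\rho_{1,n},\rho_{2,n})$ be defined by (1.2). Then

$$
a_n=(1+\alpha_n\beta_n)\,(\rho_{1,n},\ 1-\rho_{2,n},\ \rho_{2,n}).\tag{3.5}
$$

So $\pi_n$ is a function of $\rho_n$. This function is Lipschitz on the set where the three entries of the last vector lie in $[c/2,1]$, and Theorem 3.1 gives the next corollary.

**Corollary 3.3.** *Suppose that two versions use the same order of the mappings, and that $\sum|\rho_n-\rho|^2<\infty$ and $\sum|\rho'_n-\rho|^2<\infty$ for some $\rho$. Then one is strongly convergent if and only if the other is.*

**Remark 3.1.** The upper bound on $\lambda_n$, which is not assumed in [16], cannot be dropped from Theorem 3.1. Take $T_i=I$ and Güler's function [11] on $\ell^2$, for which constant step sizes do not give a strongly convergent algorithm. Fix a dense sequence of starting points. Since $J^f_\lambda x\to P_\omega x$ as $\lambda\to\infty$ (see [5]), we can choose $\lambda_n\ge1$ successively so that $d(x_{n+1},\omega)<1/n$ for the first $n$ of these points. The function $x_1\mapsto\lim d(x_n,\omega)$ is $1$-Lipschitz, so it then vanishes everywhere.

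Next, we show that the dependence on $\rho$ can be arbitrary. We need a comparison with a differential equation, of a standard type.

**Lemma 3.3.** *Let $X$ be a Hilbert space, $f=0$, $0\in\omega$ and $A_i=I-T_i$. Let $\{x_n\}$ be generated with admissible parameters. Suppose that $\xi:[N,\infty)\to X$ is continuous and satisfies*

$$
\dot\xi=-\sum_{i=1}^3a_{i,n}A_i\xi\quad\text{on }(n,n+1),\qquad n\ge N.\tag{3.6}
$$

*Then, for all $n\ge N$,*

$$
\|x_n-\xi(n)\|^2\le\|x_N-\xi(N)\|^2+3M\big(\|x_N\|^2-\|x_n\|^2\big).
$$

*Proof.* From (1.1), $x_{n+1}-x_n=-\sum_{i=1}^3a_{i,n}A_iv_i$. Let $x(t)$ be the piecewise linear curve with $x(n)=x_n$. On $(n,n+1)$, put $b_i=A_iv_i-A_i\xi(t)$. Nonexpansiveness of $T_i$ gives $2\langle b_i,v_i-\xi\rangle\ge\|b_i\|^2$, and (3.1) gives $\|x(t)-v_i\|\le e_n$. Hence

$$
\frac d{dt}\|x-\xi\|^2=-2\sum_{i=1}^3a_{i,n}\langle b_i,x-\xi\rangle\le\sum_{i=1}^3a_{i,n}\big(2e_n\|b_i\|-\|b_i\|^2\big)\le3e_n^2 .
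$$

Now integrate and apply Lemma 3.1(ii) with $p=0$. ∎

In the next construction, each mapping advances its own coordinate on a three-dimensional family of unit vectors. The position of an orbit then records the weights used so far, and the orbit is damped to zero if this record moves far from a prescribed cone. The device of prescribing a slow drift and extending it by Kirszbraun's theorem goes back to [10]; see also [7, 12] for related constructions.

**Lemma 3.4.** *Let $L\subset[0,\infty)^3$ be a closed cone containing $0$, not necessarily convex. Let $1<\nu\le2$ and $0<\eta\le\frac1{25}$. There are firmly nonexpansive mappings $T_1,T_2,T_3$ of $\ell^2$ which fix $0$, and a unit vector $u_0$, such that the following statements hold for $f=0$ and admissible parameters.*

*(i) Suppose that the parameters are constant and their weight vector lies in $L$. If $x_1=\varepsilon u_0$ and*

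$$
(1-\varepsilon)^2+3M\varepsilon^2<e^{-6\eta/(\nu-1)},\tag{3.7}
$$

*then $\{x_n\}$ does not converge strongly to $0$.*

*(ii) Suppose that $\liminf_n n^{-\kappa}\operatorname{dist}(a_1+\dots+a_n,L)>0$ for some $\kappa>\nu/(\nu+1)$. Then $\|x_n\|\to0$ for every $x_1$.*

*Proof.* **Step 1: the vector fields.** We work in $H=L^2(\mathbb R^3)$, which is isometric to $\ell^2$. For $s\in\mathbb R^3$, let $u(s)$ be the function $\zeta\mapsto(2/\pi)^{3/4}e^{-|\zeta-s|^2}$. Writing $k=e^{-|s-s'|^2/2}$, we have

$$
\langle u(s),u(s')\rangle=k,\qquad\langle\partial_iu(s),u(s')\rangle=(s'_i-s_i)k,
$$

$$
\langle\partial_iu(s),\partial_iu(s')\rangle=\big(1-(s'_i-s_i)^2\big)k .
$$

Thus $u(s)$ and $\partial_iu(s)$ are orthogonal unit vectors, $u$ is injective and $1$-Lipschitz, and $\partial_iu$ is $\sqrt3$-Lipschitz.

Let $W=[8,\infty)^3$, $o=(8,8,8)$ and $u_0=u(o)$. For $s\in W$, put $\Psi(s)=(s_1^{\nu+1},s_2^{\nu+1},s_3^{\nu+1})$, and define

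$$
Z=\{s\in W:\Psi(s)-\Psi(o)\in L\},\qquad q_i(s)=\min\big\{1,\ s_i^{-\nu}e^{\operatorname{dist}(s,Z)/4}\big\}.
$$

The function $\log q_i$ is $\frac12$-Lipschitz on $W$. The functions $q_i$ and

$$
m_i(s):=s_i^{-\nu}/q_i(s)=\max\big\{s_i^{-\nu},\ e^{-\operatorname{dist}(s,Z)/4}\big\}
$$

take values in $(0,1]$ and are $1$-Lipschitz. On the set $\Gamma=\{ru(s):0\le r\le1,\ s\in W\}$, define

$$
B_i(ru(s))=r\big(\eta^4q_i(s)^2u(s)-\eta^3s_i^{-\nu}\partial_iu(s)\big).
$$

**Step 2: the basic inequality.** We claim that

$$
\langle B_ix-B_ix',x-x'\rangle\ge\|B_ix-B_ix'\|^2\qquad(x,x'\in\Gamma).\tag{3.8}
$$

Let $x=ru(s)$ and $x'=r'u(s')$. Put $Y=r\eta^2q_i(s)$, $Y'=r'\eta^2q_i(s')$ and $\vartheta=\min\{1,|s-s'|\}$. The left side of (3.8) equals

$$
Y^2+Y'^2-2YY'k\cosh\Big(\log\frac{q_i(s)}{q_i(s')}\Big)+rr'\eta^3k\,\big(s_i^{-\nu}-(s'_i)^{-\nu}\big)(s'_i-s_i).
$$

The last term is nonnegative. Since $\cosh t\le e^{t^2/2}$,

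$$
k\cosh\Big(\log\frac{q_i(s)}{q_i(s')}\Big)\le e^{-3|s-s'|^2/8}\le1-\frac{\vartheta^2}5 .
$$

So the left side of (3.8) is at least $(Y-Y')^2+\frac25YY'\vartheta^2$.

On the other hand, $B_ix=YV(s)$, where $V=\eta^2q_iu-\eta\,m_i\partial_iu$. Both the norm and the Lipschitz constant of $V$ are at most $2\eta^2+(1+\sqrt3)\eta\le\frac15$. Therefore

$$
\|B_ix-B_ix'\|^2\le\Big(\tfrac15|Y-Y'|+\tfrac25\min\{Y,Y'\}\vartheta\Big)^2\le\tfrac2{25}(Y-Y')^2+\tfrac8{25}YY'\vartheta^2,
$$

which proves (3.8).

**Step 3: the mappings.** By (3.8), $I-2B_i$ is nonexpansive on $\Gamma$. Let $N_i$ be a nonexpansive extension to $H$, let $Q$ be the closed convex hull of $\Gamma$, and put

$$
T_i=\frac12\Big(\frac{I+N_i}2+P_Q\Big).
$$

Each $T_i$ is firmly nonexpansive and fixes $0$, and $A_i=I-T_i$ equals $\frac12B_i$ on $\Gamma$. Since $N_i0=0$ and $0\in Q$,

$$
\langle A_ix,x\rangle\ge\tfrac12\langle x-P_Qx,x\rangle\ge\tfrac12\operatorname{dist}(x,Q)^2\qquad(x\in H).\tag{3.9}
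$$

Every point of $\Gamma$ is the initial value $\xi(N)$ of a solution $\xi=ru(s)$ of (3.6) which stays in $\Gamma$. Indeed, it suffices to solve

$$
\dot s_i=\tfrac12\eta^3a_{i,n}s_i^{-\nu},\qquad\dot r=-\tfrac12\eta^4r\sum_{i=1}^3a_{i,n}q_i(s)^2\quad\text{on }(n,n+1).\tag{3.10}
$$

The first equation integrates to

$$
\Psi(s(t))=\Psi(s(N))+\tfrac12(\nu+1)\eta^3\int_N^ta_{\lfloor t'\rfloor}\,dt'.\tag{3.11}
$$

**Step 4: proof of (i).** Take $N=1$ and $\xi(1)=u_0$. By (3.11), $s(t)\in Z$ for all $t$, so $q_i(s)=s_i^{-\nu}$ along the curve. Then (3.10) gives

$$
\frac d{dt}\log r=-\eta\sum_{i=1}^3s_i^{-\nu}\dot s_i,\qquad\text{and hence}\qquad r(t)\ge e^{-3\eta/(\nu-1)} .
$$

If $\|x_n\|\to0$, Lemma 3.3 yields $e^{-6\eta/(\nu-1)}\le(1-\varepsilon)^2+3M\varepsilon^2$. This contradicts (3.7).

**Step 5: proof of (ii).** We first show that every solution constructed in Step 3 tends to $0$. By (3.11) and the hypothesis, there is $c_1>0$ such that

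$$
\operatorname{dist}(\Psi(s(t)),\Psi(Z))\ge c_1t^\kappa\quad\text{for large }t.
$$

Both $s(t)$ and a nearest point of $Z$ have norm $O(t^{1/(\nu+1)})$. On the segment joining them, $\Psi$ has Lipschitz constant $O(t^{\nu/(\nu+1)})$. Hence, for some $c_2>0$,

$$
\operatorname{dist}(s(t),Z)\ge c_2\,t^{\kappa-\nu/(\nu+1)}\quad\text{for large }t.
$$

The exponent is positive, while $s_i(t)^{-\nu}$ decays only polynomially. So $q_i(s(t))=1$ for large $t$, and (3.10) gives $r(t)\to0$.

Now let $x_1\in H$ be arbitrary, and put $\delta=\lim\|x_n\|$. Letting $n\to\infty$ in Lemma 3.3, we obtain

$$
\delta^2\le\|x_N-v\|^2+3M(\|x_N\|^2-\delta^2)\qquad(N\in\mathbb N,\ v\in\Gamma).\tag{3.12}
$$

Since $\|A_1x_N\|\le e_N\to0$, (3.9) gives $\operatorname{dist}(x_N,Q)\to0$. Consequently,

$$
\sup_{v\in\Gamma}\langle x_N,v\rangle=\sup_{v\in Q}\langle x_N,v\rangle\ge\langle x_N,P_Qx_N\rangle\to\delta^2 .
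$$

Choose $p_N\in\Gamma$ with $\liminf\langle x_N,p_N\rangle\ge\delta^2$. For $\varepsilon\in(0,1)$, take $v=\varepsilon p_N$ in (3.12) and let $N\to\infty$. As $\|p_N\|\le1$, we get $\delta^2\le\delta^2-2\varepsilon\delta^2+\varepsilon^2$. Thus $\delta^2\le\varepsilon/2$ for every such $\varepsilon$, and $\delta=0$. ∎

We can now answer the question of the introduction. The *strong set* of $(f,T_1,T_2,T_3)$ is the set of constant parameters $(\alpha,\beta,\gamma,\lambda)\in(0,1)^3\times(0,\infty)$ for which (1.1) is strongly convergent.

**Theorem 3.2.** *For a set $E\subset(0,1)^3\times(0,\infty)$, the following statements are equivalent.*

*(a) $E$ is the strong set of some $(f,T_1,T_2,T_3)$ with $\omega\ne\emptyset$ in a separable complete CAT(0) space.*

*(b) There is a $G_\delta$ set $G\subset(0,1)^2$ such that*

$$
E=\Big\{(\alpha,\beta,\gamma,\lambda):\Big(\frac\gamma{1+\alpha\beta},\frac\alpha{1+\alpha\beta}\Big)\in G\Big\}.\tag{3.13}
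$$

*(c) $E$ is the strong set for $f=0$ and three firmly nonexpansive mappings of $\ell^2$ with $\omega=\{0\}$, and there is one starting point from which strong convergence fails for all parameters outside $E$.*

*If separability is not required, the strong sets are exactly the sets (3.13) with $G$ an arbitrary subset of $(0,1)^2$.*

*Proof.* It is clear that (c) implies (a).

Assume (a). By Corollary 3.3, $E$ has the form (3.13) for some set $G$. For $\rho\in(0,1)^2$, put

$$
t=\frac2{1+\max\{\rho_1,1-\rho_2,\rho_2\}},\qquad\gamma=t\rho_1,\qquad\alpha=t\rho_2,\qquad\beta=\frac{t-1}{t\rho_2},\qquad\lambda=1 .
$$

Then $\alpha,\beta,\gamma\in(0,1)$ depend continuously on $\rho$ and satisfy (1.2). Let $S_\rho$ be the corresponding mapping $x_n\mapsto x_{n+1}$. It is nonexpansive, and $S_\rho^nx$ is continuous in $\rho$. In particular, the function $x\mapsto\inf_nd(S^n_\rho x,\omega)$ is $1$-Lipschitz. So, if $X_0$ is a countable dense subset of $X$, Lemma 2.3 gives

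$$
G=\bigcap_{x\in X_0}\ \bigcap_{j\ge1}\ \bigcup_{n\ge1}\{\rho:d(S_\rho^nx,\omega)<1/j\}.
$$

This is a $G_\delta$ set, which proves (b).

Assume (b). Write $(0,1)^2\setminus G$ as the union of an increasing sequence of compact sets $K_j$, $j\ge1$. Consider the closed cones

$$
L_j=\{0\}\cup\{t(\rho_1,1-\rho_2,\rho_2):t>0,\ \rho\in K_j\}.
$$

Apply Lemma 3.4 with $L=L_j$, $\nu=2$ and $\eta=25^{-j}$. We obtain mappings $T_i^{(j)}$ and a unit vector $u_0^{(j)}$ in a copy $H_j$ of $\ell^2$. Put $T_i=\bigoplus_jT_i^{(j)}$ on the Hilbert sum $\bigoplus_jH_j\cong\ell^2$. These mappings are well defined and firmly nonexpansive, and they fix $0$. The algorithm acts on each summand separately.

Suppose that $\rho\in G$. By (3.5), the weight vector lies in no $L_j$, so Lemma 3.4(ii) applies with $\kappa=1$. Thus every component of $x_n$ tends to $0$. Since $\|x_n^{(j)}\|\le\|x_1^{(j)}\|$, dominated convergence gives $\|x_n\|\to0$.

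For each $j$, some $\rho$ lies outside the compact set $K_j$. Lemma 3.4(ii) therefore also shows that $0$ is the only common fixed point in $H_j$. Hence $\omega=\{0\}$.

Now suppose that $\rho\notin G$, and start at $x_1=(2^{-j}u_0^{(j)})_j$. For all large $j$, we have $\rho\in K_j$ and

$$
(1-2^{-j})^2+3M\,4^{-j}<1-6\cdot25^{-j}\le e^{-6\cdot25^{-j}},
$$

because $M$ does not depend on $j$. By Lemma 3.4(i), $\{x_n\}$ does not converge strongly to $0$. It has no other strong limit, since $e_n\to0$ forces such a limit to lie in $\omega$. This proves (c).

Finally, Corollary 3.3 does not use separability, so every strong set has the form (3.13). Given an arbitrary $G$, form the Hilbert sum over all pairs $(K,j)$, where $K$ is a compact subset of $(0,1)^2\setminus G$ and $\eta=25^{-j}$. For $\rho\in G$ the argument above is unchanged. For $\rho\notin G$, start at $2^{-j}u_0$ in the summand $(\{\rho\},j)$ with $j$ large. ∎

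Our last result shows that the exponent $2$ in Theorem 3.1 and Corollary 3.3 cannot be increased.

**Theorem 3.3.** *Let $\alpha_n=\beta_n=\frac12$, $\lambda_n=1$ and $\sigma>0$. Compare the version with $\gamma_n=\frac12+\frac14n^{-\sigma}$ to the version with $\gamma_n=\frac12$.*

*(i) If $\sigma>\frac12$, one is strongly convergent if and only if the other is.*

*(ii) If $\sigma<\frac12$, there are three firmly nonexpansive mappings of $\ell^2$ for which, with $f=0$, the first is strongly convergent and the second is not.*

*Proof.* Statement (i) follows from Corollary 3.3.

For (ii), let $L$ be the ray through $(\frac12,\frac34,\frac12)$, the weight vector of the second version. Choose $\nu\in(1,2]$ with $\nu/(\nu+1)<1-\sigma$. Choose $\varepsilon>0$, and then $\eta$, so small that (3.7) holds. Take the mappings of Lemma 3.4.

For the first version, $a_n=(\frac12,\frac34,\frac12)+(\frac14n^{-\sigma},0,0)$. So Lemma 3.4(ii) applies with $\kappa=1-\sigma$. All its orbits tend to $0$, and in particular $\omega=\{0\}$. By Lemma 3.4(i), the second version is not strongly convergent. ∎

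## 4. Numerical Example

Let $G=\{\rho\in(0,1)^2:\rho_1\text{ is irrational}\}$, which is a $G_\delta$ set. Take $f=0$, and the mappings and the starting point given by Theorem 3.2(c). For all constant parameters, $\{x_n\}$ converges weakly to $0$ by [16, Corollary 3.2]. The following table lists some parameter values. Its last column comes from Theorem 3.2, not from a simulation.

| $\alpha$ | $\beta$ | $\gamma$ | $\lambda$ | $\rho$ | Convergence |
|---|---|---|---|---|---|
| $1/2$ | $1/2$ | $1/2$ | $1/2$ | $(2/5,\ 2/5)$ | weak only |
| $3/5$ | $5/6$ | $3/5$ | $100$ | $(2/5,\ 2/5)$ | weak only |
| $1/2$ | $1/2$ | $\sqrt2/2$ | $1/2$ | $(2\sqrt2/5,\ 2/5)$ | strong |
| $3/5$ | $5/6$ | $3\sqrt2/5$ | $1/100$ | $(2\sqrt2/5,\ 2/5)$ | strong |
| $1/2$ | $1/2$ | $0.7071$ | $1/2$ | $(0.56568,\ 2/5)$ | weak only |

The first two rows differ in all four parameters but have the same $\rho$. Hence, for any problem with $\omega\ne\emptyset$, either both belong to the strong set or neither does. The same is true of the next two rows. The last row shows that rounding $\gamma$ destroys strong convergence in this example.

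The roles of the rational and irrational numbers cannot be exchanged in a separable space. For fixed $\alpha,\beta,\lambda$, the good values of $\gamma$ form a $G_\delta$ set by Theorem 3.2, and $\mathbb Q\cap(0,1)$ is not one by Baire's theorem.

## 5. Conclusion

We have determined all possible sets of constant parameters for which (1.1) converges strongly from every starting point, given that a common solution exists. The step size plays no role, and the averaging parameters enter only through the ratio $\gamma:(1-\alpha+\alpha\beta):\alpha$. For one nonexpansive mapping, or for proximal mappings, even this ratio is irrelevant. For three general mappings, the good ratios can form any $G_\delta$ subset of the attainable ones, already in $\ell^2$. Thus the passage from one mapping to three in [16] introduces a dependence on the parameters which the one-mapping algorithm does not have.

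## References

[1] F. Álvarez and J. Peypouquet, Asymptotic almost-equivalence of Lipschitz evolution systems in Banach spaces, *Nonlinear Anal.* 73 (2010), 3018–3033.

[2] L. Ambrosio, N. Gigli and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, 2008.

[3] M. Bačák, The proximal point algorithm in metric spaces, *Israel J. Math.* 194 (2013), 689–701.

[4] M. Bačák, *Convex Analysis and Optimization in Hadamard Spaces*, De Gruyter, 2014.

[5] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[6] H. H. Bauschke, E. Matoušková and S. Reich, Projection and proximal point methods: convergence results and counterexamples, *Nonlinear Anal.* 56 (2004), 715–738.

[7] H. H. Bauschke and T. T. Tung, Cesàro means of firmly nonexpansive iterates need not converge strongly, *J. Fixed Point Theory Appl.* 29 (2027), article 1.

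[8] M. N. Bùi, H. Luo and X. Wang, The Douglas–Rachford algorithm for normal cones converges only weakly, arXiv:2610.26147.

[9] A. Contreras and J. Peypouquet, Asymptotic equivalence of evolution equations governed by cocoercive operators and their forward discretizations, *J. Optim. Theory Appl.* 182 (2019), 30–48.

[10] A. Genel and J. Lindenstrauss, An example concerning fixed points, *Israel J. Math.* 22 (1975), 81–86.

[11] O. Güler, On the convergence of the proximal point algorithm for convex minimization, *SIAM J. Control Optim.* 29 (1991), 403–419.

[12] H. S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.* 57 (2004), 35–61.

[13] G. B. Passty, Preservation of the asymptotic behavior of a nonlinear contraction semigroup by backward differencing, *Houston J. Math.* 7 (1981), 103–110.

[14] R. T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.* 14 (1976), 877–898.

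[15] B. S. Thakur, D. Thakur and M. Postolache, A new iteration scheme for approximating fixed points of nonexpansive mappings, *Filomat* 30 (2016), 2711–2720.

[16] I. Uddin, C. Garodia and S. H. Khan, *A proximal point algorithm converging strongly to a minimizer of a convex function*.
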